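\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{re}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Rea}{Re}
\allowdisplaybreaks

\title[Sampling Where the Flow Dissipates]{Sampling Where the Flow Dissipates: Recovering 2D Navier--Stokes Flows from Interior Point Values at the Optimal Worst-Case Rate}
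\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A data assimilation system must decide where and how often to measure. For the two-dimensional Navier--Stokes equations in a bounded Lipschitz domain with no-slip walls, we answer both questions in terms of the viscous dissipation. Our algorithm reads the true velocity at one point at a time. The places and times are random, with intensity proportional to the dissipation density of the assimilated flow outside its viscous sublayer. Given the force and exact readings, it converges exponentially, in mean square and almost surely, to every weak solution, from every initial guess and at every Grashof number. The expected number of readings is at most $C\nu^{-2}$ times the sum of the energy dissipated by the true flow and the squared initial error. For bounded forces, a quantized version converges in mean square using a number of bits of the same order. Thus the Ruelle--Lieb entropy bound is also an achievable data rate for local measurements. In the worst case this order is optimal: in bits, among methods whose error is proportional to the initial uncertainty, and in point readings, among methods that are uniformly stable under errors in the force. In the latter class, a sampling pattern chosen independently of the flow needs a rate quadratic in the dissipation. In three dimensions, for bounded forces and solutions with bounded velocity, a filtered version converges using at most $C\nu^{-3/2}\iint|\nabla\bu|^{5/2}$ readings plus an almost surely finite number.
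\end{abstract}

\maketitle

\section{Introduction}

A forecast of a chaotic flow remains accurate only while new measurements keep arriving, and each measurement has a cost. Data assimilation (DA) therefore needs a rule that says where and how often to measure. We study this problem for the Navier--Stokes equations (NSE)
\begin{equation}\label{NSE}
\partial_t\bu+(\bu\cdot\nabla)\bu-\nu\Delta\bu+\nabla p=\bff,\qquad \nabla\cdot\bu=0,\qquad \bu|_{\partial\Omega}=0,
\end{equation}
in a bounded domain $\Omega$, which is two-dimensional unless we say otherwise. The initial velocity $\bu_0$ is unknown. We write $\lambda_1$ for the first Stokes eigenvalue and $G=\sup_t\|\bff(t)\|_{L^2}/(\nu^2\lambda_1)$ for the Grashof number.

Our starting point is a theorem of Fang and Pakzad \cite{FP}. They show that the nudging method of \cite{AOT} recovers $\bu$ when a layer along the wall is left unobserved. The width of the layer and the spacing of the sensors must be at most of order $\lambda_1^{-1/2}G^{-1}$, and the relaxation rate must be at least of order $\nu\lambda_1G^2$. This calls for about $G^2$ sensors, read continuously. Even one reading per relaxation time would produce about $G^4$ values in a viscous time $(\nu\lambda_1)^{-1}$. Among the problems left open in \cite{FP} are to choose the observed region adaptively, from quantities such as the enstrophy, and to treat three-dimensional flows.

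A scaling argument suggests what to aim for. Where the velocity gradient has size $W$, errors can grow at rate $W$, and viscosity removes them below the length $(\nu/W)^{1/2}$. One reading should suffice for each space-time cell of area $\nu/W$ and duration $1/W$. Such a cell dissipates the energy $\nu^2$, whatever the value of $W$. The natural budget is therefore \emph{one reading for each amount $\nu^2$ of dissipated energy}.

The cells in this argument depend on the unknown flow. We use the assimilated flow $\bv$ in its place. Between readings $\bv$ solves \eqref{NSE}. Readings are taken at random points $(x,t)$, with intensity proportional to $\nu^{-1}|\nabla\bv(x,t)|^2$. A reading changes $\bv$ by
\begin{equation}\label{update0}
\bv\ \longmapsto\ \bv+\tfrac12P\big[(\bu(x,t)-\bv(x,t))\,\one_{B(x,r)}\big],\qquad r=\Big(\frac{c_0\nu}{|\nabla\bv(x,t)|}\Big)^{1/2},
\end{equation}
where $P$ is the Leray projector and $c_0$ depends only on $\Omega$. Points within distance $2r$ of the wall are skipped. The rule uses no bound on $\bu$ or on $G$.

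\subsection*{Results in this paper}
Let $N(T)$ be the number of readings up to time $T$. Let $D(T)=\nu^{-1}\int_0^T\|\nabla\bu\|_{L^2}^2\,dt$ be the energy dissipated by the true flow, in units of $\nu^2$.
\begin{enumerate}
\item \emph{Recovery} (Theorem \ref{main}). With the correct force and exact readings, $\bv-\bu\to0$ exponentially in $L^2$, in mean square and almost surely, for every weak solution and every initial guess $\bv_0$. Moreover,
\[
\E N(T)\le C\big(D(T)+\nu^{-2}\|\bu_0-\bv_0\|^2_{L^2}\big).
\]
Almost surely, only finitely many readings ever fall in the viscous sublayer of the true flow. The method is also stable under errors in the force and in the readings.
\item \emph{Finite precision} (Theorem \ref{bits}). The readings can be rounded so that the expected total number of bits obeys a bound of the same form. For bounded forces the mean-square convergence remains exponential.
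\item \emph{Optimality} (Theorems \ref{lower1} and \ref{lower2}). There are steady flows made of vortices, with any prescribed disjoint positions and sizes, for which every point-sampling method with a given stability constant must sample near each vortex at a rate proportional to its dissipation. If the sampling pattern is independent of the flow, the required total rate becomes quadratic in the dissipation. Even with an exact model, there are flows for which any method needs order $D(T)$ bits to keep the error proportional to a small initial uncertainty.
\item \emph{Three dimensions} (Theorem \ref{three}). For bounded forces and solutions with bounded velocity, a filtered version converges exponentially. It uses at most $C\nu^{-3/2}\int_0^T\!\int_\Omega|\nabla\bu|^{5/2}$ readings, plus an almost surely finite number independent of $T$.
\end{enumerate}
By the energy inequality, the first result requires on average $O(G^2)$ point values per viscous time. This is the order of a \emph{single} reading of the sensor array in \cite{FP}.

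\subsection{Discrete and Adaptive Data Assimilation}
Nudging with general interpolants was analyzed by Azouani, Olson and Titi \cite{AOT}. Biswas, Bradshaw and Jolly studied local observations, including an unobserved wall layer of width $\lambda_1^{-1/2}G^{-1}$ \cite{BBJ1}, and moving observation windows on the torus \cite{BBJ2}; see \cite{FLV} for computations with moving sensors. The time-discrete methods of \cite{HOT,FMT} read a complete array at each observation time. For no-slip walls, the analysis in \cite{FMT} relies on a uniform $H^1$ bound of order $Ge^{G^4/2}$. Nickl and Titi \cite{NT} use randomly placed point values in a different regime, where the number of samples in a fixed time window tends to infinity.

Targeted observations have a long history in meteorology \cite{LE}. An adaptive choice of the nudging parameter is developed in \cite{CFLS}. Cheskidov and Dai \cite{CD} relate a time-dependent, spatially uniform determining wavenumber to the mean dissipation.

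The closest quantitative precedent is the work of Ruelle \cite{Ru} and Lieb \cite{Li}. In dimension $n$ they bound the sum of the positive Lyapunov exponents, and hence the entropy, by a constant times the mean of $\nu^{-n/2}\int|\nabla\bu|^{1+n/2}$. That estimate concerns infinitesimal perturbations and does not provide a measurement procedure. We are not aware of an earlier algorithm that attains this rate with local measurements.

Several ingredients are borrowed. Replacing a sum of corrections by one correction drawn with suitable weights is the idea of the randomized Kaczmarz method \cite{SV}. Splitting a function at a scale that depends on the point is used by Hedberg \cite{He}, and by Rumin \cite{Rum} in his approach to Lieb--Thirring inequalities. Shrinking quantizers and the counting argument for bits come from control theory \cite{BL,MP}. The lower bounds use Vishik's unstable vortex \cite{Vi,ABC}, whose rescaled copies were used for attractor dimensions in \cite{KISZ}.

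\subsection*{Organization of this paper}
Section \ref{prelim} collects standard facts, and Section \ref{construction} defines the algorithm. The two-dimensional convergence theorems are proved in Section \ref{analysis}, and the lower bounds in Sections \ref{opt1} and \ref{opt2}. Section \ref{3d} treats three dimensions. Section \ref{discussion} discusses the scope of the results.

\section{Preliminaries}\label{prelim}

Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $d(x)=\operatorname{dist}(x,\partial\Omega)$. Let $\mathcal V(\Omega)$ be the space of smooth, compactly supported, divergence-free fields, and let $H$ and $V$ be its closures in $L^2$ and $H^1$. Fields are extended by zero outside $\Omega$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_*$ for the norm on $V'$ dual to $\|\nabla\cdot\|$, and $P$ for the orthogonal projection of $L^2(\Omega)$ onto $H$. Matrices carry the Frobenius norm.

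For $\phi\in V$, the inequalities of Poincar\'e and Hardy \cite{Ne} read
\begin{equation}\label{Hardy}
\lambda_1\|\phi\|^2\le\|\nabla\phi\|^2,\qquad \|\phi/d\|\le C_H\|\nabla\phi\|.
\end{equation}
When $n=2$ we also have Ladyzhenskaya's inequality $\|\phi\|_{L^4}^2\le C\|\phi\|\|\nabla\phi\|$. Let $\phi_B$ denote the average of $\phi$ over a ball $B$. The maximal function $Mw(x)=\sup_{r>0}|w|_{B(x,r)}$ satisfies $\|Mw\|\le C_M\|w\|$ on $\R^n$.

\begin{lem}\label{pointwise}
If $\phi\in H^1(\R^n)$, then for almost every $x$ and all $r>0$,
\[
|\phi(x)-\phi_{B(x,r)}|\le r\,M|\nabla\phi|(x).
\]
\end{lem}

\begin{proof}
The derivative of $s\mapsto\phi_{B(x,s)}$ is the average of $(z\cdot\nabla)\phi(x+sz)$ over $|z|<1$, so its modulus is at most $M|\nabla\phi|(x)$. Integrate over $0<s<r$ at a Lebesgue point $x$.
\end{proof}

Point values are always understood as limits of averages over balls. Forces belong to $L^2_\loc([0,\infty);V')$.

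For $n=2$ and $\bu_0\in H$, there is a unique weak solution $\bu\in C([0,\infty);H)\cap L^2_\loc([0,\infty);V)$ of \eqref{NSE}, and $\partial_t\bu\in L^2_\loc([0,\infty);V')$; see \cite{Te}. In either dimension, a solution with this regularity satisfies the energy identity, and hence
\begin{equation}\label{energy}
\nu\int_0^T\|\nabla\bu\|^2\,dt\le\|\bu_0\|^2+\frac1\nu\int_0^T\|\bff\|_*^2\,dt .
\end{equation}

\section{Sampling Construction and the Algorithm}\label{construction}

Fix a parameter $\gamma\ge0$, and put
\[
\kappa=\tfrac12\nu\lambda_1+2\gamma,\qquad c_0=\frac1{4(6C_M^2+8C_H^2)},\qquad C_0=\frac6{c_0}.
\]
The basic algorithm \eqref{update0} has $\gamma=0$. A positive $\gamma$ gives faster convergence at the cost of more readings.

For $n=2$ let $J$ be the identity. For $n=3$ let $J=J(t)$ be convolution with $\alpha^{-3}\varphi(\cdot/\alpha)$, where $\alpha(t)=\alpha_0e^{-\kappa t}$ and $\alpha_0>0$. Here $\varphi\ge0$ is smooth, even, supported in the unit ball, and of integral one. Between readings, $\bv$ solves
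\begin{equation}\label{model}
\partial_t\bv-\nu\Delta\bv+\mathcal B(\bv)=\bff\quad\text{in }V',\qquad \mathcal B(\bv)=\dv J(J\bv\otimes J\bv).
\end{equation}
For $n=2$ this is \eqref{NSE}. For $n=3$ the map $\mathcal B:H\to V'$ is Lipschitz on bounded sets, locally uniformly in time, and $\langle\mathcal B(\bv),\bv\rangle=0$. In both cases, data in $H$ give a unique global solution with the regularity stated above \eqref{energy}.

From $\bv$ we compute a weight, a radius and an observation region,
\begin{equation}\label{W}
W=J|\nabla J\bv|+\gamma,\qquad r=\Big(\frac{c_0\nu}{W}\Big)^{1/2},\qquad \Omega_0(t)=\{x\in\Omega:\ d(x)>2r(x,t)\},
\end{equation}
with $r=\infty$ where $W=0$. The sampling intensity is
\begin{equation}\label{rho}
\rho(x,t)=\frac{6\,W(x,t)}{|B(x,r(x,t))|}\,\one_{\Omega_0(t)}(x),\qquad \Lambda(t)=\int_\Omega\rho(x,t)\,dx.
\end{equation}
On $\Omega_0(t)$, $\rho$ is a constant multiple of $\nu^{-n/2}W^{1+n/2}$. For $n=3$ we have $W\le\gamma+C\alpha^{-5/2}\|\bv\|$. Thus, in both dimensions, $\Lambda$ is locally integrable along each solution of \eqref{model}.

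The reason for the choice of $W$ is the following estimate. For $\bu,\bv\in V$ and $\be=\bu-\bv$, incompressibility and the inequality $|J\be|^2\le J|\be|^2$ give
\begin{equation}\label{key}
|\langle\mathcal B(\bu)-\mathcal B(\bv),\be\rangle|=\Big|\int_{\R^n}(J\be\cdot\nabla)J\bv\cdot J\be\,dx\Big|\le\int_\Omega(W-\gamma)|\be|^2\,dx.
\end{equation}

\begin{Alg}\label{alg}
Set $\tau_0=0$ and $\bv(0)=\bv_0\in H$. For $k=1,2,\dots$ do the following.
\begin{enumerate}
\item Draw an exponential random variable $E_k$ of mean one, independent of the past. Solve \eqref{model} from time $\tau_{k-1}$ until the first time $\tau_k$ at which $\int_{\tau_{k-1}}^{\tau_k}\Lambda\,dt=E_k$. If there is no such time, set $\tau_j=\infty$ for all $j\ge k$.
\item Draw $x_k$ with density $\rho(\cdot,\tau_k)/\Lambda(\tau_k)$, and read $y_k=\bu(x_k,\tau_k)+\xi_k$.
\item With $B_k=B(x_k,r(x_k,\tau_k))\subset\Omega$, set
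\[
\bv(\tau_k)=\bv(\tau_k-)+\tfrac12P\big[(y_k-\bv(x_k,\tau_k-))\one_{B_k}\big].
\]
\end{enumerate}
\end{Alg}

The quantities \eqref{W} and \eqref{rho} are always computed from $\bv(t-)$. The reading error $\xi_k$ may depend on the past and on $(x_k,\tau_k)$; exact readings have $\xi_k=0$. We put $\tau_\infty=\lim_k\tau_k$. For measurable $A\subset\Omega$, let $N(A,T)$ be the number of $k\ge1$ with $x_k\in A$ and $\tau_k\le T$, and let $N(T)=N(\Omega,T)$.

\subsection*{Averaging over the Samples}
This is the usual construction of a piecewise deterministic process \cite{Da}. Given the history through the $k$th correction, $(x_{k+1},\tau_{k+1})$ has the density
\begin{equation}\label{density}
\rho(x,t)\exp\Big(-\int_{\tau_k}^t\Lambda\,ds\Big)\quad\text{on }\Omega\times(\tau_k,\infty),
\end{equation}
where $\rho$ is computed along the uncorrected solution. In particular, the sample almost surely avoids any null set determined by the past. The point values in Algorithm \ref{alg} therefore exist, and Lemma \ref{pointwise} applies to $\bu-\bv$ at the sampled points.

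A random function $F(x,t)$ is \emph{predictable} if, on each event $\{\tau_k<t\le\tau_{k+1}\}$, it agrees with a measurable function of $(x,t)$ and of the history through the $k$th correction. Examples are $\bv(x,t-)$, $W$, $r$, $\rho$, and $\one_{\{t\le\theta\}}$ for a stopping time $\theta$. The exponential in \eqref{density} is the conditional probability that $\tau_{k+1}\ge t$. Summing over $k$, we obtain for every predictable $F\ge0$
\begin{equation}\label{comp}
\E\sum_{k\ge1,\ \tau_k<\infty}F(x_k,\tau_k)=\E\int_0^{\tau_\infty}\!\!\int_\Omega F\rho\,dx\,dt.
\end{equation}
Also $E_1+\dots+E_{N(T)}\le\int_0^T\Lambda\,dt$ for $T<\tau_\infty$. Hence
\begin{equation}\label{LLN}
N(T)\le2\int_0^T\Lambda\,dt+Z_0,\qquad Z_0=\sup_{k\ge0}\big(k-2(E_1+\dots+E_k)\big),
\end{equation}
and $Z_0$ is almost surely finite by the law of large numbers.

\section{Rigorous Analysis; Convergence and Sample Count}\label{analysis}

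Throughout, $\be=\bu-\bv$ and $\be_0=\bu_0-\bv_0$. For $n=2$ define
\[
D(A,T)=\frac1\nu\int_0^T\!\!\int_A\big(|\nabla\bu|^2+\gamma^2\big)\,dx\,dt,\qquad D(T)=D(\Omega,T).
\]

\begin{thm}\label{main}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, and let $\bu_0,\bv_0\in H$. Let $\bu$ be the weak solution of the NSE with force $\bff+\bg$. Run Algorithm \ref{alg} with force $\bff$ and exact readings. Then $\tau_\infty=\infty$ almost surely, and for all $T>0$ and measurable $A\subset\Omega$,
\begin{align}
\E\|\be(T)\|^2&\le e^{-\kappa T}\|\be_0\|^2+\frac4\nu\int_0^Te^{-\kappa(T-t)}\|\bg\|_*^2\,dt,\label{m1}\\
\E N(A,T)&\le C_0D(A,T)+\frac{2C_0}{\nu^2}\Big(\|\be_0\|^2+\frac4\nu\int_0^T\|\bg\|_*^2\,dt\Big).\label{m2}
\end{align}
If $\bg=0$, then in addition:
\begin{enumerate}
\item[(a)] for each $K\ge1$, with probability at least $1-1/K$ we have $\|\be(t)\|^2\le Ke^{-\kappa t}\|\be_0\|^2$ for all $t\ge0$;
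\item[(b)] $\sup_{T>0}\big(N(T)-2C_0D(T)\big)<\infty$ almost surely;
\item[(c)] the expected number of readings ever taken in the sublayer
\[
\Sigma=\{(x,t):\ d(x)^2(|\nabla\bu(x,t)|+\gamma)\le2c_0\nu\}
\]
is at most $4C_0\nu^{-2}\|\be_0\|^2$.
\end{enumerate}
\end{thm}

\begin{re}\textbf{Dependence on the Grashof number.}
Let $\bg=0$ and $\gamma=0$. By \eqref{energy}, $D(T)\le\nu^{-2}\|\bu_0\|^2+\nu\lambda_1G^2T$. Thus
\[
\limsup_{T\to\infty}\E N(T)/T\le C_0\nu\lambda_1G^2.
\]
The choice $\gamma=\nu\lambda_1G$ multiplies this bound by $1+\lambda_1|\Omega|$ and gives the convergence rate $\kappa\ge2\nu\lambda_1G$.
\end{re}

All our upper bounds follow from one estimate. It controls $\nabla\be$ as well as $\be$. This is what lets us bound the cost of sampling according to $\bv$ by the dissipation of $\bu$.

\begin{prop}\label{master}
Let $n\in\{2,3\}$, and let $\bu\in C([0,\infty);H)\cap L^2_\loc([0,\infty);V)$ solve \eqref{model} with force $\bff+\bg$. Suppose that $|\xi_k|\le\zeta(x_k,\tau_k)$, where $\zeta$ is predictable and
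\begin{equation}\label{noise}
3\int_{\Omega_0(t)}W\zeta^2\,dx\le\frac\nu2\|\nabla\be(t)\|^2+q(t)
\end{equation}
for almost every $t<\tau_\infty$, with a deterministic, locally integrable $q\ge0$. For $0\le\beta\le\kappa$ put
\[
\mathcal R_\beta(T)=\|\be_0\|^2+\int_0^Te^{\beta t}\Big(\frac4\nu\|\bg\|_*^2+q\Big)dt.
\]
Then $\tau_\infty=\infty$ almost surely, and
\begin{equation}\label{M1}
\E\bigg[e^{\beta T}\|\be(T)\|^2+\int_0^Te^{\beta t}\Big((\kappa-\beta)\|\be\|^2+\frac\nu2\|\nabla\be\|^2+\int_{\Omega_0(t)}W|\be|^2\Big)dt\bigg]\le\mathcal R_\beta(T).
\end{equation}
Moreover, for every $K>0$,
\begin{equation}\label{M2}
\Pp\Big(\sup_{t\le T}e^{\beta t}\|\be(t)\|^2>K\Big)\le\frac{\mathcal R_\beta(T)}K.
\end{equation}
\end{prop}

\begin{proof}
\emph{Between readings.} The energy identity for $\be$, \eqref{key} and Young's inequality give
\[
\frac d{dt}\|\be\|^2\le-\frac{7\nu}4\|\nabla\be\|^2+2\int_\Omega W|\be|^2-2\gamma\|\be\|^2+\frac4\nu\|\bg\|_*^2.
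\]
Outside $\Omega_0(t)$ we have $W\le4c_0\nu/d^2$. Hardy's inequality therefore yields
\begin{equation}\label{drift}
\frac d{dt}\|\be\|^2\le-\Big(\frac74-8c_0C_H^2\Big)\nu\|\nabla\be\|^2+2\int_{\Omega_0(t)}W|\be|^2-2\gamma\|\be\|^2+\frac4\nu\|\bg\|_*^2.
\end{equation}

\emph{At a reading.} Write $B=B_k$, $\xi=\xi_k$, $a=\be(x_k,\tau_k-)$ and $b=a-\be(\tau_k-)_B$. Then
\[
\be(\tau_k)=P\big[\be(\tau_k-)-\tfrac12(a+\xi)\one_B\big].
\]
Since $P$ is a contraction,
\begin{align*}
\frac{\|\be(\tau_k)\|^2-\|\be(\tau_k-)\|^2}{|B|}&\le-(a+\xi)\cdot(a-b)+\tfrac14|a+\xi|^2\\
&=-\tfrac34|a|^2+a\cdot(b-\tfrac12\xi)+\xi\cdot b+\tfrac14|\xi|^2\\
&\le-\tfrac12|a|^2+|b|^2+\tfrac12|\xi|^2.
\end{align*}
The last step uses $a\cdot z\le\frac14|a|^2+|z|^2$. By Lemma \ref{pointwise}, the jump of $\|\be\|^2$ is at most $(F_+-F_-)(x_k,\tau_k)$, where
\[
F_-=\tfrac12|B(x,r)|\,|\be|^2,\qquad F_+=|B(x,r)|\Big(r^2(M|\nabla\be|)^2+\tfrac12\zeta^2\Big)
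\]
on $\Omega_0(t)$, and $F_\pm=0$ elsewhere. Here $\be$ is evaluated at $t-$, so both functions are predictable. On $\Omega_0(t)$ we have $\rho\,|B(x,r)|=6W$ and $Wr^2=c_0\nu$. The maximal inequality and \eqref{noise} give
\begin{equation}\label{jump}
\int_\Omega F_-\rho\,dx=3\int_{\Omega_0(t)}W|\be|^2,\qquad \int_\Omega F_+\rho\,dx\le\Big(6c_0C_M^2+\frac12\Big)\nu\|\nabla\be\|^2+q.
\end{equation}
By the choice of $c_0$, the sum of $\int(F_+-F_-)\rho\,dx$ and the right side of \eqref{drift} is at most
\begin{equation}\label{total}
-\nu\|\nabla\be\|^2-2\gamma\|\be\|^2-\int_{\Omega_0(t)}W|\be|^2+\frac4\nu\|\bg\|_*^2+q.
\end{equation}
By Poincar\'e's inequality, the first two terms add up to at most $-\frac\nu2\|\nabla\be\|^2-\kappa\|\be\|^2$.

\emph{Taking expectations.} Fix $k$ and a stopping time $\theta\le\min(T,\tau_k)$. The process
\[
I(t)=\int_0^t\Big(\|\nabla\be\|^2+\int_\Omega W|\be|^2\Big)ds
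\]
is continuous and finite up to time $\min(T,\tau_k)$. For $n=2$ this follows from Ladyzhenskaya's inequality, and for $n=3$ from the boundedness of $W$. Let $\theta_m$ be the smaller of $\theta$ and the first time at which $I=m$.

Multiply \eqref{drift} by $e^{\beta t}$, integrate between readings up to time $\theta_m$, and add the jumps. Take expectations, applying \eqref{comp} to $e^{\beta t}F_\pm\one_{\{t\le\theta_m\}}$. All the integrals have finite expectation, by \eqref{jump} and the definition of $\theta_m$. Using \eqref{total}, we obtain \eqref{M1} with $\theta_m$ in place of $T$ on the left. Since $\theta_m=\theta$ for all large $m$, Fatou's lemma gives the same inequality with $\theta$.

Now stop also at the first time at which $e^{\beta t}\|\be(t)\|^2\ge K$. By right continuity, we obtain \eqref{M2} with the supremum restricted to $t\le\min(T,\tau_k)$.

Neither bound depends on $k$. Hence, almost surely, $\|\be\|$ is bounded and $\|\nabla\be\|^2$ is integrable on $[0,\min(T,\tau_\infty))$. In both dimensions it follows that $\Lambda$ is integrable on this interval. By \eqref{LLN} the interval contains only finitely many readings, so $\tau_\infty>T$ almost surely. Letting $k\to\infty$ completes the proof.
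\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{master} with $\zeta=q=0$. The choice $\beta=\kappa$ gives \eqref{m1} and (a). The choice $\beta=0$ gives
\begin{equation}\label{grad}
\E\int_0^T\|\nabla\be\|^2\,dt\le\frac2\nu\mathcal R_0(T).
\end{equation}
Since $W\le|\nabla\bu|+\gamma+|\nabla\be|$, we have
\begin{equation}\label{rhobound}
\rho\le\frac{6W^2}{\pi c_0\nu}\le\frac{C_0}\nu\big(|\nabla\bu|^2+\gamma^2+|\nabla\be|^2\big).
\end{equation}
Formula \eqref{comp} with $F=\one_{A\times(0,T]}$ now gives \eqref{m2}.

Let $\bg=0$. By \eqref{grad}, $\int_0^\infty\|\nabla\be\|^2dt$ is almost surely finite, and (b) follows from \eqref{LLN} and \eqref{rhobound}. If $(x,t)\in\Sigma$ and $x\in\Omega_0(t)$, then $W>4c_0\nu/d^2\ge2(|\nabla\bu|+\gamma)$. At such points $W\le2|\nabla\be|$, and so $\rho\le2C_0\nu^{-1}|\nabla\be|^2$. Part (c) follows from \eqref{comp} and \eqref{grad}.
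\end{proof}

\begin{re}\textbf{Noisy readings.}
Let $n=2$ and $\bg=0$, and suppose only that $|\xi_k|\le\zeta$ for a constant $\zeta$. Then \eqref{noise} holds with
\[
q=3\zeta^2\int_\Omega(|\nabla\bu|+\gamma)\,dx+\frac{9\zeta^4|\Omega|}{2\nu}.
\]
Let $S^2=\limsup_{T\to\infty}(T|\Omega|)^{-1}\int_0^T\|\nabla\bu\|^2dt$. If $\gamma\ge\max(S,\zeta^2/\nu)$, then \eqref{M1} with $\beta=0$ gives
\[
\limsup_{T\to\infty}\frac1{T|\Omega|}\int_0^T\E\|\be\|^2\,dt\le6\zeta^2.
\]
The error thus settles at the noise level, with a factor independent of $G$.
\end{re}

\subsection*{Readings of Finite Precision}
An exact reading contains infinitely many bits. Only a bounded number per reading are needed in our budget. Let $n=2$, and put
\[
\sigma(t)=\sigma_0e^{-\kappa t/4},\qquad 0<\sigma_0\le\nu/\sqrt{2C_0}.
\]
At $(x_k,\tau_k)$ the sensor is given the predicted velocity and the step $\sigma/r$. It returns a point $j_k\in\mathbb Z^2$ nearest to $(r/\sigma)\,\be(x_k,\tau_k-)$. The algorithm uses $y_k=\bv(x_k,\tau_k-)+(\sigma/r)j_k$.

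Each component $j$ of $j_k$ is sent as a sign bit, followed by $|j|$ ones and a zero. Let $L(T)$ be the length of the string sent by time $T$. The estimate $\bv(T)$ is determined by this string, by $\bff$ and $\bv_0$, and by the random numbers used in the algorithm.

\begin{thm}\label{bits}
In the setting of Theorem \ref{main} with $\bg=0$, the quantized algorithm is defined for all time almost surely, and
\[
\E\|\be(T)\|^2\le e^{-\kappa T/2}\big(\|\be_0\|^2+C_0\sigma_0^2D(T)\big),\qquad \E L(T)\le13\,C_0D(T)+\frac{7\|\be_0\|^2}{\sigma_0^2}.
\]
If $\bff\in L^\infty(0,\infty;V')$, then $D(T)$ grows at most linearly, and the mean-square error decays exponentially.
\end{thm}

\begin{proof}
The rounding error is at most $\zeta=\sigma/(\sqrt2\,r)$. On $\Omega_0(t)$ we have $3W\zeta^2=\frac\pi4\sigma^2\rho$. By \eqref{rhobound} and the restriction on $\sigma_0$, condition \eqref{noise} holds with $q=C_0\sigma^2D'(t)$.

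Take $\beta=\kappa/2$, so that $e^{\beta t}=\sigma_0^2/\sigma^2$. Then $\mathcal R_\beta(T)=\sigma_0^2Y$, where $Y=\sigma_0^{-2}\|\be_0\|^2+C_0D(T)$. Inequality \eqref{M1} gives the error bound, together with
\[
\frac{C_0}\nu\,\E\int_0^T\|\nabla\be\|^2\,dt\le Y,\qquad \E\int_0^T\frac1{\sigma^2}\int_{\Omega_0(t)}W|\be|^2\,dx\,dt\le Y.
\]
The first of these and \eqref{rhobound} show that $\E N(T)\le C_0D(T)+Y$.

An integer nearest to a real number $s$ has modulus at most $1+s^2/2$. The $k$th message therefore has at most $6+r^2|\be(x_k,\tau_k-)|^2/(2\sigma^2)$ bits. Since $r^2\rho/2=3W/\pi$ on $\Omega_0(t)$, formula \eqref{comp} gives
\[
\E L(T)\le6\,\E N(T)+Y\le6C_0D(T)+7Y.
\]
The last assertion follows from \eqref{energy}.
\end{proof}

\section{Optimality Study I: The Number and Placement of Samples}\label{opt1}

In this section and the next, $n=2$ and $\gamma=0$.

A \emph{sampling method} is given $\bff$, $\bv_0$ and a random seed. It chooses pairs $(x_k,\tau_k)$ with $\tau_1\le\tau_2\le\cdots$, each as a measurable function of the seed and of the earlier exact readings. Its output $\bv(t)$ is any measurable function of the seed and of the readings taken up to time $t$. We call the method \emph{$K$-stable at $(\bff,\bv_0)$} if
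\begin{equation}\label{stable}
\E\|\bu(t)-\bv(t)\|^2\le\frac K\nu\int_0^t\|\bg\|_*^2\,ds\qquad(t\ge0)
\end{equation}
for every smooth solution $\bu$ with force $\bff+\bg$ and $\bu(0)=\bv_0$. By \eqref{m1}, Algorithm \ref{alg} is $4$-stable at every pair.

Each $\bar\bu\in\mathcal V(\Omega)$ is a steady solution for the smooth force $\bar\bff=(\bar\bu\cdot\nabla)\bar\bu-\nu\Delta\bar\bu$. Stability at $\bar\bu$ means stability at $(\bar\bff,\bar\bu)$.

\begin{thm}\label{lower1}
For every $K\ge1$ there are $c_K>0$ and a nonzero $\bU\in\mathcal V(B(0,1))$, both independent of $\Omega$ and $\nu$, with the following properties.
\begin{enumerate}
\item[(a)] Let $A_j=B(z_j,\ell_j)$ be finitely many disjoint discs in $\Omega$, and let
\[
\bar\bu(x)=\sum_j\frac\nu{\ell_j}\,\bU\Big(\frac{x-z_j}{\ell_j}\Big).
\]
Every sampling method that is $K$-stable at $\bar\bu$ satisfies, when run on $\bu=\bar\bu$,
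\[
\liminf_{T\to\infty}\frac{\E N(A_j,T)}{D(A_j,T)}\ge c_K\qquad\text{for each }j.
\]
\item[(b)] Suppose that the law of the sequence $(x_k,\tau_k)$ does not depend on $\bff$, $\bv_0$ or $\bu$. Suppose also that the method is $K$-stable at every $\bar\bu\in\mathcal V(\Omega)$ with $\nu^{-1}\|\nabla\bar\bu\|^2\le h$. If $h$ is sufficiently large, depending on $\Omega$, $\nu$ and $K$, then
\[
\liminf_{T\to\infty}\frac{\E N(T)}T\ge c_K\frac{|\Omega|\,h^2}\nu.
\]
\end{enumerate}
\end{thm}

\begin{re}\textbf{The gain from adaptivity.}
Part (a) matches \eqref{m2} on each disc separately, so it concerns the placement of the samples as well as their number. On the flows in (b), Algorithm \ref{alg} has mean sampling rate at most $C_0h$. In units of $\nu/|\Omega|$, a pattern fixed in advance needs at least a constant times the square of this rate.
\end{re}

We use the following result of Vishik \cite{Vi}, in the truncated form of \cite[Theorem 2.1 and Proposition 2.2]{ABC}. Let $L^2_m$ be the space of functions in $L^2(\R^2)$ invariant under rotation by $2\pi/m$, where $m\ge2$. For $\omega\in L^2_m$, let $\mathrm{BS}[\omega]$ be the $m$-fold symmetric, divergence-free field with square-integrable gradient and curl $\omega$. There are $m\ge2$ and a smooth, compactly supported vortex $\bar\bU(x)=w(|x|)x^\perp$ such that
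\begin{equation}\label{Vishik}
\omega\longmapsto-\bar\bU\cdot\nabla\omega-\mathcal K_0\omega,\qquad \mathcal K_0\omega=\mathrm{BS}[\omega]\cdot\nabla\curl\bar\bU,
\end{equation}
has an eigenvalue with positive real part on $L^2_m$. The operator $\mathcal K_0$ is compact on $L^2_m$.

The next lemma adds viscosity and walls. Its spaces are complex.

\begin{lem}\label{vortex}
There is a real field $\bU_0\in\mathcal V(\R^2)$ such that the operator
\[
\mathcal L\phi=-\Delta\phi+\dv(\bU_0\otimes\phi+\phi\otimes\bU_0)
\]
has the following properties.
\begin{enumerate}
\item[(i)] There are $\lambda_*\in\mathbb C$ with $a_*=\Rea\lambda_*>0$ and $0\ne\psi\in H^2(\R^2)$ such that $(\lambda_*+\mathcal L)\nabla^\perp\psi$ vanishes on $\mathcal V(\R^2)$.
\item[(ii)] Fix $z\in\Omega$. For all small $\ell>0$, the operator $-P\mathcal L$ on $(\Omega-z)/\ell$, with no-slip conditions, has an eigenvalue with real part at least $a_*/2$.
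\end{enumerate}
\end{lem}

\begin{proof}
We use the following principle twice. Let $T_\epsilon(\lambda)$, $\epsilon\ge0$, be compact operators that are analytic in $\Rea\lambda>0$ and locally bounded there, uniformly in $\epsilon$. Suppose that $T_\epsilon(\lambda)\to T_0(\lambda)$ in norm for each $\lambda$. Suppose also that $I+T_0(\lambda)$ is invertible for some $\lambda$, but not for $\lambda=\lambda_0$. Then, for all small $\epsilon$, $I+T_\epsilon$ has a nontrivial kernel at some point of any given disc centered at $\lambda_0$.

To see this, use the analytic Fredholm theorem to shrink the disc so that $I+T_0$ is invertible on its boundary. By Cauchy's estimates the convergence is uniform there, so the inverses of $I+T_\epsilon$ are uniformly bounded on the boundary. If they existed on the whole disc along a sequence $\epsilon\to0$, the maximum principle would bound them at $\lambda_0$. Then $I+T_0(\lambda_0)$ would be invertible, a contradiction.

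(i) On $L^2_m$ take $T_\epsilon(\lambda)=R_\epsilon(\lambda)\mathcal K_0$, where $R_\epsilon(\lambda)=(\lambda+\bar\bU\cdot\nabla-\epsilon\Delta)^{-1}$ has norm at most $1/\Rea\lambda$. The flow of $\bar\bU$ rotates each circle rigidly, so its derivatives grow polynomially in time. Thus $R_0(\lambda)$ preserves $C_c^\infty$. For $\omega\in C_c^\infty\cap L^2_m$ we have
\[
(R_\epsilon-R_0)\omega=\epsilon R_\epsilon\Delta R_0\omega\to0.
\]
Hence $R_\epsilon\to R_0$ strongly, and $T_\epsilon\to T_0$ in norm because $\mathcal K_0$ is compact. For large real $\lambda$ we have $\|T_0(\lambda)\|<1$. The principle therefore applies at the unstable eigenvalue of \eqref{Vishik}.

Fix a small $\epsilon>0$, divide the resulting eigenvalue equation by $\epsilon$, and put $\bU_0=\bar\bU/\epsilon$. We obtain $\Rea\lambda_*>0$ and $0\ne\omega\in L^2_m$ with
\[
(\lambda_*-\Delta)\omega=-\curl\dv F,\qquad F=\bU_0\otimes\mathrm{BS}[\omega]+\mathrm{BS}[\omega]\otimes\bU_0\in L^2.
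\]
The multiplier $\Delta^{-1}\curl\dv$ is bounded on $L^2$. Therefore $\omega=\Delta\psi$, where
\[
\psi=-(\lambda_*-\Delta)^{-1}\Delta^{-1}\curl\dv F\in H^2.
\]
The field $\mathrm{BS}[\omega]-\nabla^\perp\psi$ is harmonic with square-integrable gradient, so it is constant. It vanishes by $m$-fold symmetry. Thus $(\lambda_*+\mathcal L)\nabla^\perp\psi$ is curl-free, which proves (i).

(ii) Let $X_0$ and $X_\ell$ be the closures in $H^1(\R^2)$ of $\mathcal V(\R^2)$ and $\mathcal V((\Omega-z)/\ell)$, respectively. By Rellich's theorem, $\mathcal K=\mathcal L+\Delta$ is compact from $X_0$ to $X_0'$. For $\Rea\lambda>0$, let $S_\ell(\lambda):X_0'\to X_\ell$ be the Lax--Milgram solution operator of the form $\lambda(\phi,\chi)+(\nabla\phi,\nabla\chi)$ on $X_\ell$.

Every element of $\mathcal V(\R^2)$ lies in $X_\ell$ for small $\ell$. By C\'ea's lemma, $S_\ell(\lambda)\to S_0(\lambda)$ strongly. Hence $T_\ell=S_\ell\mathcal K$ converges to $T_0$ in norm on $X_0$. The energy estimate shows that $I+T_0(\lambda)$ is injective, and so invertible, for real $\lambda>\|\nabla\bU_0\|_{L^\infty}$. By (i) it is not invertible at $\lambda_*$. The principle gives a nonzero $\phi=-T_\ell(\lambda)\phi\in X_\ell$ with $\lambda$ near $\lambda_*$. This is the required eigenfunction.
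\end{proof}

\begin{proof}[Proof of Theorem \ref{lower1}]
We first construct a perturbation that needs very little forcing and is invisible outside a disc. Let $|\cdot|_*$ be the norm of a functional on $\mathcal V(\R^2)$ with respect to $\|\nabla\cdot\|$. It dominates $\|\cdot\|_*$ on every domain.

Choose $\tilde\psi\in C_c^\infty$ with $\|\tilde\psi-\psi\|_{H^2}\le\epsilon$. Let $\chi$ be smooth, with $\chi(s)=0$ for $s\le0$ and $\chi(s)=1$ for $s\ge1$. Put $\Phi(s)=\chi(s)e^{\lambda_*s}\nabla^\perp\tilde\psi$. By Lemma \ref{vortex}(i), $|(\lambda_*+\mathcal L)\nabla^\perp\tilde\psi|_*\le C\epsilon$. Also $|\nabla^\perp\tilde\psi|_*\le C$. For $s_0\ge1$ and small $\epsilon$ it follows that
\[
\int_0^{s_0}|\partial_s\Phi+\mathcal L\Phi|_*^2\,ds\le C(1+\epsilon^2e^{2a_*s_0}),\qquad \|\Phi(s_0)\|^2\ge C^{-1}e^{2a_*s_0}.
\]
Take $s_0$ large and $\epsilon$ small, so that $\|\Phi(s_0)\|^2$ exceeds $2K$ times the integral. The same strict inequality holds for either the real or the imaginary part of $\Phi$. Replacing $\Phi$ by a sufficiently small multiple of that part, we get
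\begin{equation}\label{gain}
\|\Phi(s_0)\|^2>2K\int_0^{s_0}|\partial_s\Phi+\mathcal L\Phi+\dv(\Phi\otimes\Phi)|_*^2\,ds.
\end{equation}
The expression inside the last norm is the extra force needed to make $\bU_0+\Phi$ a solution of the NSE with viscosity one.

The scaling
\[
\Phi\longmapsto\frac\nu\ell\,\Phi\Big(\frac{x-z}\ell,\frac{\nu(t-t_0)}{\ell^2}\Big),
\]
applied also to $\bU_0$, produces solutions with viscosity $\nu$. It turns \eqref{gain} into the same inequality with $2K/\nu$ in place of $2K$. After using it once with $\nu=1$, we may assume that $\bU_0$ and $\Phi$ are supported in the unit disc. We call the rescaled vortex $\bU$, and keep the names $\Phi$ and $s_0$.

(a) Fix $j$ and an interval $(t_0,t_1]$ of length $s_0\ell_j^2/\nu$, with $t_0\ge0$. Let $\bu'$ be $\bar\bu$ plus the copy of $\Phi$ scaled to $A_j$ and started at $t_0$. This is a smooth solution with a force $\bar\bff+\bg$. Up to time $t_1$ it agrees with $\bar\bu$ outside $A_j\times(t_0,t_1]$, and
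\[
\frac K\nu\int_0^{t_1}\|\bg\|_*^2\,dt<\frac12\|\bu'(t_1)-\bar\bu\|^2.
\]

Run the method on $\bar\bu$ and on $\bu'$ with the same seed. By \eqref{stable}, the first run outputs $\bar\bu$ at time $t_1$ almost surely. Let $\mathcal E$ be the event that the first run takes no sample in $A_j\times(t_0,t_1]$. On $\mathcal E$, induction on $k$ shows that the two runs take the same readings up to time $t_1$. The second run then also outputs $\bar\bu$. Applying \eqref{stable} to $\bu'$ gives $\Pp(\mathcal E)\le\frac12$.

Summing over disjoint time intervals, we find for the run on $\bar\bu$ that
\begin{equation}\label{perdisc}
\E N(A_j,T)\ge\frac12\Big\lfloor\frac{\nu T}{s_0\ell_j^2}\Big\rfloor.
\end{equation}
Since $D(A_j,T)=\nu T\|\nabla\bU\|^2/\ell_j^2$, this proves (a).

(b) Define $\ell$ by $h=\nu\|\nabla\bU\|^2/\ell^2$. For large $h$, the domain contains at least $|\Omega|/(8\ell^2)$ disjoint discs of radius $\ell$. The flow with a single vortex in any one of these discs is admissible, so \eqref{perdisc} holds for that disc. The law of the samples is the same for all these flows. We may therefore sum \eqref{perdisc} over the discs, which gives (b) after decreasing $c_K$.
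\end{proof}

\section{Optimality Study II: The Number of Bits}\label{opt2}

The lower bound for bits needs neither model error nor local measurements. A \emph{coding method} produces its estimate $\bv(T)$ from a random seed and a finite binary string. The string may depend in any measurable way on the seed and on the entire true solution.

\begin{thm}\label{lower2}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $h$, depending on $\Omega$ and $\nu$, there is a steady state $\bar\bu\in\mathcal V(\Omega)$, with force $\bar\bff$ and $\nu^{-1}\|\nabla\bar\bu\|^2=h$, for which the following holds. Let $K\ge1$ and $T>0$, and let $\eta>0$ be sufficiently small in terms of these data. Suppose that a coding method satisfies
\[
\E\|\bu(T)-\bv(T)\|^2\le K\eta^2
\]
for all solutions with force $\bar\bff$ and $\|\bu_0-\bar\bu\|\le\eta$. Then, for at least one of these solutions, the expected length of the string is at least
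\[
c\,hT-\tfrac14\log_2K-4.
\]
\end{thm}

\begin{re}
The proof shows that $D(T)\to hT$ as $\eta\to0$, uniformly over these solutions. For small $\eta$, Theorem \ref{bits} with $\bv_0=\bar\bu$ and $\sigma_0=\eta$ gives a coding method with $K=1+2C_0hT$ and at most $26C_0hT+7$ expected bits. For large $hT$ the two bounds agree up to a constant factor.
\end{re}

\begin{proof}
Fix $z\in\Omega$ and take $\bar\bu=(\nu/\ell)\bU_0((x-z)/\ell)$, where $h=\nu\|\nabla\bU_0\|^2/\ell^2$. By Lemma \ref{vortex}(ii), the linearization about $\bar\bu$ has an eigenvalue with real part at least $a_*\nu/(2\ell^2)=2ch$, where $c=a_*/(4\|\nabla\bU_0\|^2)$. The real or imaginary part of the growing mode gives a real solution $\mathbf w$ of the linearized equation with $\|\mathbf w(0)\|=1$ and $\|\mathbf w(T)\|\ge e^{2chT}$.

If $\|\bu_0-\bar\bu\|\le\eta$, the energy estimate gives $\bu-\bar\bu=O(\eta)$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$. By Ladyzhenskaya's inequality, the quadratic term in its equation is $O(\eta^2)$ in $L^2(0,T;V')$. Consequently, the solution with initial value $\bar\bu+s\eta\mathbf w(0)$ satisfies
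\[
\bu(T)=\bar\bu+s\eta\,\mathbf w(T)+O(\eta^2)\quad\text{in }H,\qquad\text{uniformly for }0\le s\le1.
\]

Put $m=\lfloor e^{2chT}/(5\sqrt K)\rfloor$. If $m<4$, the asserted bound is negative and there is nothing to prove. Otherwise consider the $m$ solutions with $s=1/m,2/m,\dots,1$. For small $\eta$, their values at time $T$ are more than $4\sqrt K\eta$ apart.

Call a run successful if its error is at most $2\sqrt K\eta$. For each solution, this has probability at least $\frac34$. For a fixed seed, successful runs on different solutions must use different strings. Let $p=\lfloor\log_2(m/4)\rfloor$. There are fewer than $2^p\le m/4$ strings of length less than $p$. Averaged over the $m$ solutions, the probability that the length is at least $p$ is therefore at least $\frac12$. Hence, for one of the solutions, the expected length is at least
\[
\frac p2\ge\frac12\Big(\log_2\frac{e^{2chT}}{10\sqrt K}-3\Big)\ge c\,hT-\tfrac14\log_2K-4.\qedhere
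\]
\end{proof}

\section{Three-Dimensional Flows}\label{3d}

For $n=3$ the filter $J$ makes the model globally well posed. Its width $\alpha(t)$ tends to zero on a fixed schedule, so it leaves no permanent error.

\begin{thm}\label{three}
Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, and let $\bff\in L^\infty(0,\infty;V')$. Let
\[
\bu\in L^\infty(\Omega\times(0,\infty))\cap L^2_\loc([0,\infty);V)
\]
be a weak solution of \eqref{NSE}. Run Algorithm \ref{alg} with $\gamma=0$, exact readings, and any $\alpha_0>0$ and $\bv_0\in H$. Then $\sup_te^{\kappa t}\E\|\be(t)\|^2<\infty$. Moreover, there is an almost surely finite random variable $Z$ such that, for all $T\ge0$,
\[
\|\be(T)\|^2\le Ze^{-\kappa T},\qquad N(T)\le\frac{C}{\nu^{3/2}}\int_0^T\!\!\int_\Omega|\nabla\bu|^{5/2}\,dx\,dt+Z.
\]
The constant $C$ depends only on $\Omega$.
\end{thm}

\begin{re}
The algorithm does not need to know the bound on $\bu$, which enters the last two estimates only through $Z$. Under Kolmogorov's scaling, the leading term corresponds to $\mathrm{Re}^{11/4}$ readings per turnover time, where $\mathrm{Re}$ is the Reynolds number.
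\end{re}

\begin{proof}
Since $\bu$ is bounded, $\partial_t\bu\in L^2_\loc([0,\infty);V')$. Thus $\bu\in C([0,\infty);H)$, and \eqref{energy} holds. The field $\bu$ solves \eqref{model} with the extra force
\[
\bg=\dv\big(J(J\bu\otimes J\bu)-\bu\otimes\bu\big).
\]
Let $U_\infty$ be the essential supremum of $|\bu|$. From $\|J\phi-\phi\|\le\alpha\|\nabla\phi\|$ we get
\[
\|\bg\|_*\le\|J\bu\otimes J\bu-\bu\otimes\bu\|+\|(J-I)(\bu\otimes\bu)\|\le4\alpha U_\infty\|\nabla\bu\|.
\]
By \eqref{energy}, $\int_0^T\|\nabla\bu\|^2dt$ grows at most linearly. Therefore, with $q=0$,
\[
\sup_T\mathcal R_\kappa(T)\le\|\be_0\|^2+\frac{64\alpha_0^2U_\infty^2}\nu\int_0^\infty e^{-\kappa t}\|\nabla\bu\|^2\,dt<\infty.
\]
Proposition \ref{master} gives the mean-square bound. Since $e^{\kappa t}=\alpha_0/\alpha(t)$, it also gives, almost surely,
\begin{equation}\label{as3}
\sup_{t\ge0}\frac{\|\be\|^2}\alpha<\infty,\qquad \int_0^\infty\frac{\|\nabla\be\|^2}\alpha\,dt<\infty.
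\end{equation}

It remains to count the readings. The operator $J$ is a contraction on $L^{5/2}$, so \eqref{rho} yields
\[
\Lambda\le C\nu^{-3/2}\Big(\|\nabla\bu\|_{L^{5/2}}^{5/2}+\|\nabla J\be\|_{L^{5/2}}^{5/2}\Big).
\]
From $\|\nabla J\be\|_{L^\infty}\le C_\varphi\alpha^{-5/2}\|\be\|$ we obtain
\[
\|\nabla J\be\|_{L^{5/2}}^{5/2}\le\|\nabla J\be\|_{L^\infty}^{1/2}\|\nabla\be\|^2\le C_\varphi^{1/2}\Big(\frac{\|\be\|^2}\alpha\Big)^{1/4}\frac{\|\nabla\be\|^2}\alpha.
\]
By \eqref{as3}, the right side is almost surely integrable over $(0,\infty)$. Inequality \eqref{LLN} completes the proof.
\end{proof}

\section{Discussion}\label{discussion}

In two dimensions, the worst-case amount of data needed to follow a flow stably is, up to constants, its dissipated energy divided by $\nu^2$. The assimilated flow is a sufficient guide for placing the measurements, even when it starts far from the truth. With the correct force and exact readings, a poor initial guess adds at most $2C_0\nu^{-2}\|\be_0\|^2$ to our bound on the expected number of readings, over all time.

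The results also give a local form of the boundary-layer condition in \cite{FP}. With $\gamma=0$, a point is skipped precisely when $d(x)^2|\nabla\bv(x,t)|\le4c_0\nu$. The unobserved layer thus has the local width $2(c_0\nu/|\nabla\bv|)^{1/2}$. It is wide where the flow is calm and thin where the shear is strong. Distance from the wall alone does not decide the value of a measurement, since the discs in Theorem \ref{lower1} may lie arbitrarily close to the boundary.

Our lower bounds are worst-case statements in terms of the dissipation. They do not show that the exponent of $G$ is sharp, and a stable laminar flow may need far fewer readings than Algorithm \ref{alg} takes. We count readings and bits, but assign no cost to moving the probe or to computing the model. The constants have not been optimized, and we report no simulations. In three dimensions we assume bounded velocity and prove no matching lower bound. It remains open whether a deterministic rule, or probes of bounded speed, can attain the same rate.

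\end{document}
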